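# Whether Upside-Down Reinforcement Learning Finds an Optimal Policy Is Undecidable, Even With Two-Step Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Upside-Down Reinforcement Learning (eUDRL), which includes Goal-Conditioned Supervised Learning (GCSL), repeatedly imitates its own relabeled experience. Štrupl et al. showed that it can miss the optimal policy in stochastic environments. They asked for a characterization of the conditions under which it is nevertheless useful. We prove that no effective characterization exists, even for exact tabular updates started from the uniform policy. For finite environments with two-step episodes, deciding whether eUDRL tends to the optimal policy set is $\Pi^0_3$-complete. Deciding whether the lower limit of its success probability exceeds $1/2$ is $\Sigma^0_2$-complete. Both problems are therefore strictly harder than the halting problem. This remains true when all past data are kept for training. The proof makes two commands interfere through relabeling so that the learning process runs an arbitrary program. The horizon is sharp: with one-step episodes eUDRL always converges, and optimality of its limit is decidable.

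**Keywords:** upside-down reinforcement learning, goal-conditioned supervised learning, hindsight relabeling, undecidability

## 1 Introduction

Upside-Down RL [2, 3] and GCSL [4] treat each piece of experience as a demonstration of whatever it happened to achieve. Štrupl et al. [1] wrote the episodic algorithm as a recursion on policies and found an obstruction to optimality at remaining horizon 1. They closed by asking when the learned policies are useful anyway.

Later work approached this question from both sides. Further failure cases appear in [5, 6, 7]. Guarantees near deterministic kernels were obtained for one iteration in [6], and for many iterations, under additional assumptions, in [8]. When only one outcome is ever commanded, the update improves the policy and has a convergence theory [9, 10, 11]. One might hope that better obstructions and better guarantees would eventually cover all finite environments. Our main result, Theorem 6, shows that they cannot, and determines exactly how hard the classification is.

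The closest result we know is due to Andrade, Frongillo and Piliouras [12]. They proved that continuous-time replicator dynamics in matrix games is Turing complete, and in discrete time they simulated bounded computations. Here there is a single agent in a fixed environment, and the discrete update must compute correctly forever.

We borrow several ideas. The piecewise linear description of replicator dynamics near the boundary is classical [13]. Counter machines, and counters stored as exponents, come from Minsky [14]. Control by racing timers resembles the Waterfall Model [15]. Our output mechanism is iterative proportional fitting [16].

As in [1], policies are tabular and every supervised problem is solved exactly.

## 2 Background: Command Extensions and Counter Machines

A *Command Extension* (CE) [1] consists of a finite MDP with kernel $p_T$, a goal map $\rho$ on its states, and an initial distribution over extended states $(s,h,g)$. The remaining horizon $h$ drops by one at each step, and the goal $g$ stays fixed. An episode succeeds if its final state has image $g$ under $\rho$. We write $J(\pi)$ for the success probability of a policy $\pi(a|s,h,g)$, and $J^*$ for its maximum. A CE has *horizon $N$* if all episodes have $N$ steps. All probabilities defining a CE are rational.

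**The iteration.** Let $d^\pi(s,h,g,a)$ be the expected number of segments of an episode that have length $h$, begin with $(s,a)$, and end in $\rho^{-1}(g)$. Starting from the uniform policy $\pi_0$, put

$$\bar d_n=(1-\alpha_n)\bar d_{n-1}+\alpha_n d^{\pi_n},\qquad \pi_{n+1}(a|s,h,g)\propto \bar d_n(s,h,g,a). \tag{2.1}$$

Where there are no data, the policy is uniform. We consider two regimes.

- With *fresh data*, $\alpha_n=1$. This is the recursion of [1].
- With *cumulative data*, $\alpha_n=1/(n+1)$. This is training on all past experience, as in [4].

Every result below holds in each regime.

An extended state with $h\ge1$ is *relevant* if the uniform policy visits it with positive probability. Convergence of policies always refers to relevant states. We say that $(\pi_n)$ *tends to the optimal policy set* if, in these states, the probability of suboptimal actions tends to zero.

In our constructions, each state has a list of action types with positive rational *shares*. Duplicating actions yields a common action set on which the uniform policy selects each type with its share. Recursion (2.1) treats duplicates equally, so we only track types.

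**Counter machines.** A two-counter machine has a control state $q$ and counters $c_1,c_2\in\mathbb N_0$. It reads the flags $\phi_i=\mathbf 1\{c_i=0\}$. Unless $q$ is a halting state, $(q,\phi)$ determines a new state $q'$ and increments $d_1,d_2\in\{-1,0,1\}$ that keep the counters nonnegative. Such machines simulate arbitrary programs [14]. We allow designated states to print a symbol.

A problem is in $\Sigma^0_2$ or $\Pi^0_3$ if it can be written as a decidable condition preceded by integer quantifiers $\exists\forall$ or $\forall\exists\forall$, respectively. Completeness refers to computable many-one reductions [17].

## 3 eUDRL Recursion Rewrite for Two Interfering Commands

Consider a state with a safe action, which yields goal $0$, and a risky action, which yields $0$ or $1$ at random. An agent commanded to reach $1$ must take the risk. Half of its attempts are relabeled as demonstrations for goal $0$, so they teach command $0$ to take the risk as well. One command can thus spoil selected routes for another. We let two commands do this to each other.

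**Definition 1 (interference environment).** Let $I$ be a finite set of *nodes* and put $t=1/(|I|+4)$. Let $(f_{jk})_{j,k\in I}$ be a rational matrix with entries in $[1/2,1]$ and diagonal entries $2/3$. The goals are two terminal states $g\in\{0,1\}$, and we write $\bar g=1-g$. The value of $\rho$ on other states does not matter.

- The four start states $s^g,\hat s^g$ are equally likely. Each comes with the command $(2,g)$.
- Each middle state $z^g_j$, $j\in I$, has two action types with equal shares. The *safe* type leads to $g$. The *risky* type leads to $g$ or $\bar g$ with equal probability. One more middle state, the *coin*, has only the risky type.
- At $s^g$ the action types are the nodes. Type $k$ leads to $z^g_k$ with probability $t$, to each $z^{\bar g}_j$ with probability $t(1+\delta_{jk})(1-f_{jk})$, and otherwise to the coin.
- At $\hat s^g$ every action leads to each $z^g_j$ with probability $t$, and otherwise to the coin.

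Here $\delta_{jk}$ is the Kronecker symbol. Every action at $s^g$ reaches the coin with probability greater than $1/2$. Define

$$x_k(n)=\pi_n(k|s^g,2,g),\qquad y_j(n)=\pi_n(\text{safe}|z_j^g,1,g),\qquad F_j(x)=\frac{\sum_k(1+\delta_{jk})f_{jk}x_k}{1+x_j}.$$

Note that $F_j(x)$ is a weighted average of row $j$ of $f$. In recursions we omit $n$ and mark iteration $n+1$ by a prime.

**Lemma 1 (recursion rewrite).** *Given a positive rational probability vector $x^\circ$, one can compute shares at $s^0,s^1$ with the following properties. The vectors $x,y$ do not depend on $g$, and $x(1)=x^\circ$, $y_j(1)=2/3$. For $n\geq1$,*

$$\nu' x_k'=x_k\big((1-\alpha)\nu+\alpha(\kappa+y_k)\big),\qquad y_j'=y_j+\theta_j\big(F_j(x)-y_j\big). \tag{3.1}$$

*Here $\kappa=1/t$, the normalizer $\nu(n)$ lies in $[1,2/t]$, and $\alpha/10\le\theta_j(n)\le\min(2\alpha,1/2)$.*

The proof is in Appendix A.

## 4 eUDRL Undecidability in Stochastic Environments

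Suppose node $j$ *leads*, meaning that $x_j$ is close to $1$. Then $y_i$ approaches $f_{ij}$, and each $\log(x_j/x_i)$ moves at a constant speed in the time $\sum\alpha_n$. We are free to choose these speeds. Given an integer matrix $v$ with zero diagonal, put $\kappa^*=\kappa+2/3$ and

$$\kappa+f_{ij}=\begin{cases}\kappa^*e^{-\gamma v_{ij}}&\text{for fresh data},\\ \kappa^*(1-\gamma v_{ij})&\text{for cumulative data}.\end{cases}\tag{4.1}$$

Take $\gamma>0$ small enough that $f_{ij}\in[1/2,1]$, with $e^\gamma$ rational in the first case and $\gamma$ rational in the second.

While $j$ leads, the gap $\gamma^{-1}\log(x_j/x_i)$ moves at speed about $v_{ij}$. The first node whose gap reaches zero takes over. The next lemma shows that this description has a bounded error per leader, however long that leader lasts.

**Definition 2 (handover).** Given constants $\delta,H>0$, iteration $n$ is a *handover from $k$ to $j$* if

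$$v_{jk}<0<v_{kj},\qquad |\log(x_j/x_k)|\le\gamma H,\qquad y_j\ge\tfrac23-\delta,\qquad y_k\le\tfrac23+\delta.$$

Its *gaps* are $\ell_j=\ell_k=0$ and $\ell_i=\gamma^{-1}\log(x_j/x_i)$ for all other $i$.

**Lemma 2 (bounded error per reign).** *One can compute $\delta,H,C,D_*$ from $v,\kappa,\gamma$ such that the following holds. Let $n$ be a handover from $k$ to $j$ with $\ell_i\ge D\ge D_*$ for all $i\notin\{j,k\}$.*

*(a) Let $m\notin\{j,k\}$ satisfy $v_{mj}=-1$, $v_{jm}>0$ and $\ell_m\le D^2$. Put $\ell_i^+=\ell_i+\ell_m v_{ij}$, and assume $\ell^+_i\ge D$ for all $i\notin\{j,m\}$. Then some $n^+>n$ is a handover from $j$ to $m$ whose gaps are within $C$ of $\ell^+$. On the interval $[n,n^+)$, called the reign of $j$,*

$$\sum\alpha\le\ell_m+C,\qquad \sum\alpha x_j\ge\ell_m-C,\qquad x_i\le e^{-\gamma D/2}\quad(i\notin\{k,j,m\}). \tag{4.2}$$

*(b) If $v_{ij}=1$ for all $i\ne j$, then $x_j\to1$ and $y_i\to f_{ij}$ for all $i$.*

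The proof is in Appendix B.

Bounded errors would eventually corrupt a counter stored directly in a gap. We therefore store a counter $c$ as a *ratio* $4^{-c}$ of two gaps, and multiply both gaps by large factors in every machine step. The relative errors are then summable.

**Lemma 3 (simulation).** *From a two-counter machine one can compute a matrix $v$ in which some nodes are labeled by control states. Given also $\kappa,\gamma$ and the initial counters, one can compute $x^\circ$ such that (3.1) passes through one round of six reigns for each machine step, starting at $n=1$.*

*In round $u=0,1,\dots$, the first leader is labeled by the control state after $u$ steps, and the other five leaders are unlabeled. Lemma 2(a) applies to these reigns with a parameter $D_u\ge200^uD_0$, where $D_0$ can be made arbitrarily large. If a halting state is reached, Lemma 2(b) applies.*

The proof is in Appendix C.

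**Theorem 4.** *Convergence of $(\pi_n)$ is undecidable for CEs with horizon two and two goals. It is also undecidable in one fixed such CE if the input is a rational initial policy with full support.*

*Proof.* Apply Lemmas 1 and 3. If the machine halts, then $x$ and $y$ converge, and the other relevant policy entries are constant for $n\geq1$. Otherwise the leader changes infinitely often. By (4.2), each late leader reaches probability above $2/3$, so $x$ does not converge. For the second claim, fix a universal machine and put the shares of Lemma 1 into $\pi_0$ instead of duplicating actions. ∎

Theorem 4 says little about performance. To control performance, we split each goal into two twins so that the computation only ever chooses between equally good actions. The machine then costs no reward. It steers a separate state that receives almost all episodes.

**Theorem 5 (programmable learning curves).** *Let $\eta=1/K$ for an integer $K\ge10$. Suppose a program prints an infinite sequence $\omega_0,\omega_1,\ldots\in\{\eta,1\}$, and define*

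$$r_{-1}=r_0=1,\qquad r_{k+1}=\omega_k(1+r_k),\qquad \lambda_k=\frac1{1+r_{k-1}+r_k}. \tag{4.3}$$

*From $K$ and the program one can compute a CE with horizon two and $\rho=\mathrm{id}$ such that, for $n\ge1$,*

$$J^*-J(\pi_n)=\Delta\,\lambda(n),\qquad J^*\ge\Delta:=(1-\eta)^2(1-2\eta).$$

*Here $\lambda(n)$ is the largest total probability that $\pi_n$ gives to suboptimal actions in a relevant state.*

*Moreover, there are iterations $1=n_0<n_1<\cdots$ such that $\lambda(n_k)$ is within a factor $e^{\eta}$ of $\lambda_k$. For $n_k\le n\le n_{k+1}$, the value $\lambda(n)$ is within a factor $e^\eta$ of a number between $\lambda_k$ and $\lambda_{k+1}$.*

The proof is in Appendix D. We can now prove the main result.

**Theorem 6.** *Consider CEs with horizon two and $\rho=\mathrm{id}$, and fix $0<\varepsilon<1/2$.*

*(a) Deciding whether $(\pi_n)$ tends to the optimal policy set is $\Pi^0_3$-complete. So is deciding whether $J(\pi_n)\to J^*$.*

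*(b) Deciding whether $\liminf_n J(\pi_n)>1/2$ is $\Sigma^0_2$-complete.*

*(c) No algorithm separates the CEs with $J(\pi_n)\to J^*$ from those with $\limsup_n J(\pi_n)\le\varepsilon$, even under the promise $J^*\ge1-\varepsilon$.*

*Proof.* The policies $\pi_n$, their values, and the optimal values are computable rationals. Convergence to zero has the form $\forall\exists\forall$. The condition in (b) reads $\exists m\,\forall n\ge m: J(\pi_n)\ge1/2+1/m$. This gives membership in the two classes. For hardness we use Theorem 5 with $9\eta\le\varepsilon$.

(a) A statement $\forall i\,\exists j\,\forall l\;R(i,j,l)$ can be converted into a computable sequence $(a_m)$ of positive integers that tends to infinity exactly when the statement is true. To do so, keep a candidate $j$ for each $i$ and search for refutations in parallel. Whenever the candidate for $i$ is refuted, output $i$ and advance that candidate. Also output the stage number at each stage of the search. Then $i$ occurs finitely often exactly when some candidate for it is never refuted.

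Now let a program track (4.3) and process $a_1,a_2,\ldots$ in turn. For $a_m$, it prints $1$ at least once and until $r>a_m$. It then prints $\eta$ until $r\le a_m$. Both loops end, because the first adds one to $r$ and the second drives $r$ toward $\eta/(1-\eta)<1$.

Block $m$ ends with $\eta a_m<r\le a_m$. For $m\ge2$, we have $r\ge\eta\min(a_{m-1},a_m)$ throughout the block. Hence $r_k\to\infty$ exactly when $a_m\to\infty$. Since $r_{k-1}\le r_k/\eta$, this is equivalent to $\lambda_k\to0$, and so to $\lambda(n)\to0$.

(b) If $r_{k-1},r_k\le2\eta$, then $e^{-\eta}\lambda_k\ge1-5\eta$, and so

$$J(\pi_{n_k})\le1-(1-4\eta)(1-5\eta)\le\varepsilon. \tag{4.4}$$

Finiteness of a computably enumerable set is $\Sigma_2^0$-complete [17]. Enumerate such a set, printing $1$ at every stage. Whenever a new element appears, print $\eta$ until two consecutive values of $r$ are at most $2\eta$. If the set is finite, then $J(\pi_n)\to J^*\ge1-\varepsilon$. Otherwise (4.4) holds infinitely often.

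(c) Simulate a given program, printing $\eta$ at each step. If it halts, print $1$ forever, so that $J(\pi_n)\to J^*$. If it does not halt, then $r_k\to\eta/(1-\eta)<2\eta$, and the bound in (4.4) holds for all large $n$. A separating algorithm would solve the halting problem. ∎

By (a), neither the environments where eUDRL succeeds nor those where it fails can be computably enumerated. Every effectively checkable family of sufficient conditions is therefore incomplete. So is every such family of obstructions extending Lemma 1 of [1].

Two steps are necessary. At horizon one, eUDRL is the EM iteration for mixture weights, whose convergence is classical [18]. For a start state $s$, let $\mu(g|s)$ be the command distribution, and let $p(g|s,a)$ be the probability that action $a$ attains $g$. For a distribution $\beta$ on actions, put

$$L_s(\beta)=\sum_g\mu(g|s)\log\sum_a\beta(a)p(g|s,a).$$

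**Proposition 7.** *At horizon one, $(\pi_n)$ converges, and optimality of its limit is decidable. If all commands are attainable, the limit is optimal exactly when the following holds for every start state $s$ and every goal $g$ commanded there: each action that can attain $g$ and lies in the support of some maximizer of $L_s$ is optimal for $g$.*

The proof is in Appendix E.

## 5 Demonstration

Take $K=1000$ in Theorem 5, so that $J^*\ge0.996$.

If the program always prints $1$, then $r_k=k+1$ and $\lambda_k=1/(2k+2)$ for $k\ge1$. Here eUDRL tends to the optimal policy set, although it never settles on one policy.

If the program always prints $\eta$, then $\lambda_k\to999/1001$. The learned policies eventually succeed in fewer than one percent of the episodes. By alternating long enough blocks of the two symbols, we make $J(\pi_n)$ pass above $0.99$ and below $0.01$ infinitely often.

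Finally, let $a_m$ be one plus the number of twin prime pairs below $m$, and use the program from Theorem 6(a). The result is a finite, computable environment with two-step episodes. In it, eUDRL tends to the optimal policy set if and only if there are infinitely many twin primes.

## 6 Conclusion

Relabeling lets the failures of one command change what another command learns. With two steps per episode, this interaction supports arbitrary computation, whether or not old data are kept. As a result, asymptotic optimality and usefulness of eUDRL are as hard to decide as their definitions allow. For the exact tabular algorithm, the characterization sought in [1] cannot be an effective one.

Our environments have large action sets, exactly tuned probabilities, and commands that depend on the start state. We make no claim about typical environments, finite batches, or prioritized replay. It remains open whether convergence can be decided for all kernels outside a set of measure zero.

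## A Recursion Rewrite

We prove Lemma 1. Start states are visited only at horizon two, and middle states only at horizon one. Thus only segments that end with the episode affect relevant policy entries. We use the same shares at $s^0$ and $s^1$, so the iteration is symmetric under $g\leftrightarrow\bar g$.

Under $\pi_0$, type $k$ at $s^g$ succeeds with a rational probability $Q_k\ge1/8$ that does not depend on these shares. Shares proportional to $x^\circ_k/Q_k$ give $x(1)=x^\circ$. Also $y_j(1)=(1/2)/(3/4)=2/3$. From $n=1$ on, command $\bar g$ uses only the risky type at $z_j^g$.

**Start states.** For $n\ge1$, type $k$ succeeds with probability

$$t\,\frac{1+y_k}2+\frac{1-t}2=\frac t2(\kappa+y_k).$$

Let $t\nu(n)/2$ be the success rate of episodes from $s^g$ in $\bar d_{n-1}$. Then (2.1) gives the first equation of (3.1). Both $\nu(1)$ and all $\kappa+y_k$ lie in $[1,2/t]$, so $\nu$ stays in this interval.

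**Middle states.** Measure masses in units of $t$ times the probability of one start state. State $z_j^g$ receives mass $R=1+x_j$ with command $g$, and mass $R(1-F_j)$ with command $\bar g$.

For $n\ge1$, the new data have safe mass $Ry_j$. Their total mass reaching $g$ is $P_{\rm new}=R(2+y_j-F_j)/2$. Let $P'$ be the total mass reaching $g$ from this state in $\bar d_n$. In the old data, the safe fraction of that mass is exactly $y_j$. Therefore

$$y_j'-y_j=\frac{\alpha(Ry_j-y_jP_{\rm new})}{P'}=\theta_j(F_j-y_j),\qquad \theta_j=\frac{\alpha Ry_j}{2P'}.$$

Since $P'\ge\alpha Ry_j$, we have $\theta_j\le1/2$. Thus $y_j\in[1/2,1]$ by induction, and $P_{\rm new}\in[3/4,5/2]$. The initial batch contributes $3R(2-F_j)/4$, which lies in the same interval. Hence $P'\in[3/4,5/2]$, and $\alpha/10\le\theta_j\le2\alpha$. ∎

## B Error of a Single Reign

We prove Lemma 2. Constants in $O(\cdot)$ are computable from $v,\kappa,\gamma$. They do not depend on $D$, on the gaps, or on the starting iteration.

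**Basic estimates.** Define

$$\Gamma_i=\gamma^{-1}\log(x_j/x_i),\qquad E=\max_i|y_i-f_{ij}|+|\nu-\kappa^*|/20.$$

By (3.1),

$$\Gamma_i'-\Gamma_i=\frac1\gamma\log\frac{(1-\alpha)\nu+\alpha(\kappa+y_j)}{(1-\alpha)\nu+\alpha(\kappa+y_i)}. \tag{B.1}$$

This equals $\alpha(y_j-y_i)$ times a factor between two positive constants. In particular, its absolute value is at most $V\alpha$ for a constant $V$. Using (4.1), we also get

$$\Gamma_i'-\Gamma_i=\alpha v_{ij}+O(\alpha E+\xi), \tag{B.2}$$

where $\xi=0$ for fresh data and $\xi=\alpha^2$ for cumulative data. In both regimes $\sum\xi=O(1)$.

Next, $|F_i(x)-f_{ij}|\le1-x_j$, and

$$\nu'-\kappa^*=(1-\alpha)(\nu-\kappa^*)+\alpha\Big(\sum_i x_iy_i-\frac23\Big).$$

The last bracket has absolute value at most $|y_j-f_{jj}|+1-x_j$. With the bounds on $\theta_i$, this gives

$$E'\le(1-\alpha/20)E+3\alpha(1-x_j). \tag{B.3}$$

Let $\delta_0$ be the smallest nonzero distance of an entry of $f$ from $2/3$. Choose $\delta\le\delta_0/400$ so small that the error in (B.2) is at most $\alpha/2$ whenever $E\le\delta$ and $\xi\le\delta\alpha$. Choose $H\ge V$ with $|I|e^{-\gamma H}\le\delta/120$. If $\Gamma_i\ge H$ for all $i\neq j$, then (B.3) yields

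$$E'-\delta/2\le(1-\alpha/20)(E-\delta/2). \tag{B.4}$$

Below, *time* $\tau$ means the sum of the weights $\alpha$ since the given handover.

**Taking over.** During any bounded time, $1-x_j-x_k\le\delta$ and $\Gamma_i\ge D-O(1)>H$ for $i\notin\{j,k\}$, provided $D_*$ is large enough. Put $Y_j=y_j-2/3+\delta$ and $Y_k=2/3-y_k+\delta$. Both are nonnegative at the handover. Since $f_{jk}\ge2/3+\delta_0$ and $f_{kj}\le2/3-\delta_0$,

$$Y_j'\ge(1-\theta_j)Y_j+\theta_j\delta_0x_k/2,\qquad Y_k'\ge(1-\theta_k)Y_k+\theta_k\delta_0x_j/2.$$

So both stay nonnegative. Let $\theta=\max(\theta_j,\theta_k)$. Both steps are at least $\theta/20$, and $x_j+x_k\geq1/2$. Hence

$$Y_j'+Y_k'\ge(1-\theta)(Y_j+Y_k)+\theta\delta_0/80.$$

After a bounded time, therefore, $y_j-y_k=Y_j+Y_k-2\delta\ge\delta_0/200$. By (B.1), $\Gamma_k$ then rises at a speed bounded below, and it exceeds $H$ after a further bounded time.

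Now (B.4) applies. After another bounded time we reach an iteration $n_1$ with $E\le\delta$, with $\Gamma_k\ge H$, and with $\xi\le\delta\alpha$ from then on. None of these time bounds depends on $D_*$, which can thus be chosen afterward.

In case (b), induction using (B.2) and (B.4) shows that every $\Gamma_i$, $i\ne j$, keeps rising at speed at least $1/2$. Thus $x_j\to1$, and (B.3) gives $E\to0$.

**The rest of the reign.** In case (a), let $n^+$ be the first iteration after $n_1$ at which $\Gamma_m\le H$, or $\Gamma_i\le D/2$ for some $i\notin\{k,j,m\}$. Until then, the same induction shows that $E\le\delta$, that $\Gamma_k$ rises at speed at least $1/2$, and that $\Gamma_m$ falls at speed at least $1/2$. So $n^+$ is reached in time $O(D^2)$, and $\Gamma_m(n^+)\ge H-V\geq0$.

On this interval, the sums of $\alpha e^{-\gamma\Gamma_k}$ and $\alpha e^{-\gamma\Gamma_m}$ are $O(1)$, by comparison with an exponential integral. The remaining nodes contribute $O(D^2e^{-\gamma D/2})=O(1)$. Hence $\sum\alpha(1-x_j)=O(1)$ over the whole reign.

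Summing (B.3) gives $\sum\alpha E=O(1)$. Summing (B.2) then gives, up to and including $n^+$,

$$\Gamma_i=\ell_i+\tau v_{ij}+O(1). \tag{B.5}$$

Taking $i=m$ shows that $\tau\le\ell_m+O(1)$. For $i\notin\{k,j,m\}$, the affine function $\ell_i+\tau v_{ij}$ is at least $D$ at both ends of $[0,\ell_m]$. Thus $\Gamma_i\ge D-O(1)>D/2$.

The stop is therefore caused by $m$. It follows that $\Gamma_m(n^+)\in[0,H]$ and that the reign lasts for time $\ell_m+O(1)$. Since $E\le\delta$ and $f_{mj}>2/3$, iteration $n^+$ is a handover from $j$ to $m$. Its gaps outside $\{j,m\}$ are $\Gamma_i-\Gamma_m=\ell_i^++O(1)$. The bounds (4.2) were obtained along the way. ∎

## C Simulation of a Counter Machine

We prove Lemma 3.

**Nodes.** A *symbol* is either a pair $(q,\phi)$ of a control state and flags, or an update $(i,d)$ with $i\in\{1,2\}$ and $d\in\{-1,0,1\}$. For each $a\in\mathbb Z_4$ there is a register node $\langle a\rangle$, and a node $\langle a,\sigma\rangle$ for every symbol $\sigma$. The latter nodes form *slot $a$*. Node $\langle a,(q,\phi)\rangle$ is labeled $q$.

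**Speeds.** Let $\Lambda=1024$. We list the column of $v$ for each leader. Unlisted entries are zero.

- Leader $\langle a\rangle$ gives speed $-1$ to all of slot $a$, and speed $+1$ to all of slot $a-1$.
- Leader $\langle a,(q,\phi)\rangle$, with instruction $(q',d_1,d_2)$, gives speed $-1$ to $\langle a+1\rangle$ and $\Lambda$ to $\langle a\rangle$.
  - In slot $a+i$, for $i=1,2$, symbol $(i,d_i)$ gets $\Lambda$ and all others get $2\Lambda$.
  - In slot $a+3$, each symbol $(q',\phi')$ gets $\Lambda(1+\phi'_1/2+\phi'_2/2)$ and all others get $3\Lambda$.
- Leader $\langle a,(i,d)\rangle$ gives speed $-1$ to $\langle a+1\rangle$. It gives $\Lambda4^{-d}$ to $\langle a\rangle$ and to every labeled node of slot $a+3-i$ whose $i$th flag is zero.
- A leader labeled by a halting state gives speed $+1$ to every other node.

The changes of leader $\langle a\rangle\to\langle a,\sigma\rangle$ and, for nonhalting $\sigma$, $\langle a,\sigma\rangle\to\langle a+1\rangle$ satisfy the conditions on $v$ in Lemma 2(a).

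**Invariant.** A round begins with a handover from $\langle a\rangle$ to $\langle a,(q,\phi)\rangle$, where $q$ and $\phi$ are the machine's current state and flags. Let $T,R_1,R_2$ be the gaps of $\langle a+1\rangle,\langle a+2\rangle,\langle a+3\rangle$, and put $D=\min(T,R_1,R_2)/16$. We require:

1. $|\log(4^{c_i}R_i/T)|\le1/100$ for $i=1,2$.
2. All slot nodes except the new leader have gaps in $[T/8,5T]$.
3. $3\Lambda T\le D^2$, and $D$ exceeds a sufficiently large computable constant.

**One round.** By rotation, assume $a=0$. First apply the error-free update $\ell\mapsto\ell^+$ six times. Write $\tilde T=\Lambda T$ and $\tilde R_i=\Lambda4^{-d_i}R_i$. The old slot gaps are below $\tilde T/200$. The sign $\approx$ ignores their contribution, which is at most $\tilde T/100$.

| Leader | Length of reign | Effect on gaps |
|---|---|---|
| $\langle0,(q,\phi)\rangle$ | $T$ | $\langle0\rangle$ gets $\tilde T$. In slot $i=1,2$, symbol $(i,d_i)$ gets $\approx\tilde T$ and the rest get $\approx2\tilde T$. Slot 3 is loaded. |
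| $\langle1\rangle$ | $\approx\tilde T$ | Slot 0 and the losers of slot 1 end at $\approx\tilde T$. |
| $\langle1,(1,d_1)\rangle$ | $R_1$ | $\langle1\rangle$ gets $\tilde R_1$. Nodes of slot 3 with first flag zero gain $\tilde R_1$. |
| $\langle2\rangle$ | $\approx\tilde T$ | Slot 1 ends at $\approx\tilde T$ or $\approx2\tilde T$. The losers of slot 2 end at $\approx\tilde T$. |
| $\langle2,(2,d_2)\rangle$ | $R_2$ | $\langle2\rangle$ gets $\tilde R_2$. Nodes of slot 3 with second flag zero gain $\tilde R_2$. |
| $\langle3\rangle$ | least gap in slot 3 | This length is subtracted from slot 3 and added to slot 2. |

Before the last reign, the gap of $\langle3,(q',\phi')\rangle$ is

$$\approx\ \tilde T+\sum_{i=1}^2\Big(\phi_i'\,\frac{\tilde T}2+(1-\phi_i')\tilde R_i\Big).$$

All other nodes of slot 3 have gaps between $3\tilde T$ and $5.1\tilde T$.

If the new value of counter $i$ is zero, then $\tilde R_i\ge0.99\,\tilde T$. Otherwise $\tilde R_i\le0.26\,\tilde T$. Hence the node with state $q'$ and the correct new flags has the least gap, by a margin of at least $\tilde T/5$. Its gap lies in $[\tilde T,2.01\tilde T]$. After the last reign, all other slot gaps lie in $[\tilde T/5,4.1\tilde T]$. The new base index is $a=3$, and the next three registers hold $\tilde T,\tilde R_1,\tilde R_2$ in the required order.

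At each of these handovers, every gap other than those of the two nodes involved is at least $2D$. Every reign has length at most $2.01\Lambda T$. The hypotheses of Lemma 2(a) therefore hold with a margin that grows with $D$.

Each application of that lemma adds an error of at most $C$, and each error-free update is a linear map with bounded coefficients. So the lemma applies six times to the true iteration, and the true gaps differ from those above by $O(1)$. This preserves condition 2.

**All rounds.** In one round, $D$ grows by a factor of at least $200$, and $T$ by a factor of at most $2\Lambda<200^2$. This preserves condition 3. The logarithms in condition 1 change by $O(1/D)$ per round, so their total change is $O(1/D_0)$. Condition 1 thus holds forever if they start below $1/200$ in absolute value and $D_0$ is large enough.

To start, choose a large $T$ and a rational $x^\circ$ with equal weights on $\langle0\rangle$ and the initial node $\langle0,(q,\phi)\rangle$. Make the three register gaps lie within $1$ of $T,4^{-c_1}T,4^{-c_2}T$, and the remaining gaps within $1$ of $T$. Since $y(1)\equiv2/3$, iteration $1$ is a handover satisfying the invariant. ∎

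## D Programming the Learning Curve

We prove Theorem 5. Convert the program into a two-counter machine whose control state also records the parity of the number of symbols printed so far. Let $v$ be its matrix. Call a node *printing* if its label is a printing state.

**Twin goals.** Take two copies of Definition 1. Their goals become four *families* $g\in\{0,1,2,3\}$, with partners $\bar g$ given by $0\leftrightarrow1$ and $2\leftrightarrow3$. Family $g$ consists of two terminal states $g^+,g^-$. They are commanded with equal probability at $s^g$ and $\hat s^g$.

The safe type at $z^g_j$ now leads to $g^+$ or $g^-$ with equal probability. Each risky type, including that of the coin, is split into two types with equal shares. One leads to $g^+$ or $\bar g^+$, and the other to $g^-$ or $\bar g^-$, again with equal probabilities.

**The output state.** Add $K$ terminal states called *targets*, and a middle state $o$. Add a start state of probability $1-\eta$ that commands a uniformly random target and always leads to $o$. The other eight start states each have probability $\eta/8$.

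The actions at $o$ form three *modes* $A,B,Z$, each with total share $1/3$. Modes $A$ and $B$ each contain one type per target, with equal shares, and this type reaches its target with probability $1-2\eta$. Mode $Z$ is a lottery that reaches each target with probability $(1-2\eta)/K$. Put

$$M_0=\{A\},\quad M_1=\{B,Z\},\quad M_2=\{B\},\quad M_3=\{A,Z\}.$$

An action whose mode lies in $M_g$ also reaches each of $g^+,g^-$ with probability $\eta/2$. Each mode lies in two of these sets, so the probabilities sum to one.

**Coupling.** For a node $i$ that prints $\omega$, define

$$(w_0(i),\dots,w_3(i))=\frac{(\omega,1,0,0)}{1+\omega}\quad\text{or}\quad\frac{(0,0,\omega,1)}{1+\omega},$$

according as the number of earlier prints is even or odd. For other nodes put $w_g(i)=0$.

Let $o'$ be a copy of $o$. Let $o''$ be a copy in which each family is exchanged with its partner. For type $i$ at $s^g$, remove probability $t$ from the coin. Send $tw_g(i)/2$ of it to $o$, send $t(1-w_g(i))/2$ to $o'$, and send $t/2$ to $o''$.

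**The computation is unchanged.** By symmetry between $+$ and $-$, the data reaching $g^+$ have half the mass of those reaching family $g$. This holds for each type at a start state, for the safe type, and for the two risky types together. Conditioning on a twin therefore gives the same $x,y$ as conditioning on its family.

The three new routes together reach family $g$ with probability $t\eta/2$ under $\pi_0$, because $M_g$ and $M_{\bar g}$ are complementary. For $n\ge1$ they do so with probability $t\eta$. Neither value depends on $g$ or $i$.

Appendix A thus applies to all four families with the same $x,y,\nu$, where success now means reaching the commanded family. The only change is that $\kappa=1/t-1+2\eta$. We use this value in (4.1).

**The computation costs no reward.** For $n\ge1$, the policy in a relevant state uses only actions that can attain the command. In any middle state, all actions that can attain a given twin do so with the same probability. This probability is $\eta/2$ at $o,o',o''$ and $1/2$ elsewhere. All actions at any one start state therefore have equal value as well.

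The only suboptimal choice left is the lottery at $o$ when a target is commanded. Let $\beta(n)$ be the distribution of modes at $o$ in $\bar d_{n-1}$. By symmetry between the targets, a target command selects modes according to $\beta$. Thus $\lambda(n)=\beta_Z(n)$, and

$$J^*-J(\pi_n)=(1-\eta)(1-2\eta)(1-1/K)\beta_Z(n)=\Delta\lambda(n).$$

Also $J^*\ge(1-\eta)(1-2\eta)\ge\Delta$.

**Dynamics of the output.** A command from family $g$ selects modes according to $\beta(\cdot|M_g)$. Hence (2.1) gives

$$\beta'=\beta+\sum_{i\text{ printing}}\vartheta_i(\Phi_i\beta-\beta),\qquad \Phi_i\beta=\sum_gw_g(i)\,\beta(\cdot|M_g),\qquad \vartheta_i=\frac{\alpha\eta t\,x_i}{16P'}. \tag{D.1}$$

Here $P'\in[1-\eta,1]$ is the mass of visits to $o$ in $\bar d_n$. In particular, $\sum_i\vartheta_i\le1/2$. In homogeneous coordinates, $\Phi_i$ acts for even and odd prints, respectively, by

$$(A:B:Z)\mapsto(\omega(B+Z):B:Z),\qquad (A:B:Z)\mapsto(A:\omega(A+Z):Z).$$

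Start at $\beta(1)=(1:1:1)$ and apply these maps for the first $k$ prints. By (4.3), the resulting *ideal point* has $Z$-coordinate $\lambda_k$. Its other coordinates are $r_{k-1}\lambda_k$ and $r_k\lambda_k$, and both are at least $\eta/4$.

It remains to compare (D.1) with these points. We argue inductively under the condition $\beta_A,\beta_B\ge\eta/8$. This condition gives $\Phi_i\beta\le(8/\eta)\beta$ coordinatewise. Constants may now also depend on $\eta$.

**One window.** Let *window $u$* consist of the last reign of round $u-1$, if there is one, and the first five reigns of round $u$. Put $\epsilon_u=1/D_{\max(u-1,0)}$. Let $p$ be the labeled leader of round $u$, and let $\beta^\circ$ be the value of $\beta$ when the window begins.

By (4.2), the sum of $\alpha x_i$ over this window and over all printing nodes $i\ne p$ is $O(\epsilon_u)$. In each step, those nodes change each coordinate of (D.1) by a factor $\exp(O(\alpha\sum x_i))$. The absolute logarithms of these factors thus sum to $O(\epsilon_u)$. If $p$ does not print, then $\beta$ stays within a factor $e^{O(\epsilon_u)}$ of $\beta^\circ$.

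Suppose that $p$ prints, say with even parity. The step $\beta\mapsto(1-\vartheta_p)\beta+\vartheta_p\Phi_p\beta$ preserves $\beta_B/\beta_Z$. The logarithm of each coordinate of $\Phi_p\beta$ is a 1-Lipschitz function of $\log(\beta_B/\beta_Z)$. So $\Phi_p\beta$ stays within a factor $e^{O(\epsilon_u)}$ of $\Phi_p\beta^\circ$.

Unrolling (D.1) now shows that $\beta$ stays within a factor $e^{O(\epsilon_u)}$ of

$$\chi\beta^\circ+(1-\chi)\Phi_p\beta^\circ,$$

where $\chi$ is the product of $1-\vartheta_p$ over the elapsed part of the window. By (4.2), $\chi$ is exponentially small in $D_u$ at the end of the window. Since $\beta^\circ\le(2/\eta)\Phi_p\beta^\circ$, the window ends within a factor $e^{O(\epsilon_u)}$ of $\Phi_p\beta^\circ$.

**All windows.** The ratio used by one print determines the ratio used by the next through $r\mapsto\omega(1+r)$. This map is 1-Lipschitz in logarithmic coordinates, so the errors of successive windows add without amplification. Their total is $O(\sum_u\epsilon_u)=O(1/D_0)$.

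Choose $D_0$ so that this total is at most $\eta$. Then $\beta(n)$ is always within a factor $e^\eta$ of the segment joining the current ideal point to the next. In particular, $\beta_A,\beta_B\ge e^{-\eta}\eta/4\geq\eta/8$, which closes the induction. Taking $n_k$ to be the end of the window containing the $k$th print proves the theorem. ∎

## E One-Step Episodes

We prove Proposition 7 by adapting the argument of [18] to the weights $\alpha_n$. Start states do not interact, so fix one and drop it from the notation.

An unattainable command keeps the uniform policy. It produces the same action frequencies as $|\mathcal A|$ equally likely artificial commands, each attainable by a single action. The argument below never uses $\sum_gp(g|a)=1$, so we may assume that all commands are attainable.

Let $\beta_n$ be the action distribution in $\bar d_n$, and put $P_\beta(g)=\sum_a\beta(a)p(g|a)$. Then

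$$\pi_{n+1}(a|g)=\frac{\beta_n(a)p(g|a)}{P_{\beta_n}(g)},\qquad \beta_{n+1}=(1-\alpha_{n+1})\beta_n+\alpha_{n+1}\Psi\beta_n,$$

where $(\Psi\beta)(a)=\beta(a)\sum_g\mu(g)p(g|a)/P_\beta(g)$.

Let $\hat\beta$ maximize $L$. For each $a$ in its support, first-order optimality shows that the weights $\mu(g)p(g|a)/P_{\hat\beta}(g)$ sum to one. Jensen's inequality with these weights gives

$$\sum_a\hat\beta(a)\log\frac{(\Psi\beta)(a)}{\beta(a)}\ \ge\ \sum_g\mu(g)\log\frac{P_{\hat\beta}(g)}{P_\beta(g)}=L(\hat\beta)-L(\beta).$$

By convexity of relative entropy,

$$\mathrm{KL}(\hat\beta\|\beta_{n+1})\le\mathrm{KL}(\hat\beta\|\beta_n)-\alpha_{n+1}\big(L(\hat\beta)-L(\beta_n)\big).$$

Since $\sum\alpha_n=\infty$, some subsequence of $(\beta_n)$ converges to a maximizer $\beta^*$. The sequence $\mathrm{KL}(\beta^*\|\beta_n)$ is nonincreasing, so the whole sequence converges to $\beta^*$. Thus $\pi_n(a|g)\to\beta^*(a)p(g|a)/P_{\beta^*}(g)$.

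For every maximizer $\hat\beta$, the quantity $\mathrm{KL}(\hat\beta\|\beta_n)$ stays bounded. The support of $\beta^*$ is therefore the union of the supports of all maximizers, which gives the stated criterion.

Finally, $L$ is concave. Its maximizers are exactly the distributions $\beta$ with $P_\beta(g)>0$ for all commanded $g$ and $\sum_g\mu(g)p(g|a)/P_\beta(g)\le1$ for all $a$. The criterion is thus a first-order statement about real numbers with rational coefficients, and such statements are decidable [19]. ∎
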